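# A zero–one law for the self-adaptive Halpern extragradient method with noncompact-valued nonexpansive mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the Hadamard spaces in which the self-adaptive Halpern extragradient method of Aremu, Jolaoso and Oyewole always converges. The method seeks a common solution of a pseudomonotone Lipschitz-like equilibrium problem and a fixed-point problem for a nonexpansive mapping with closed bounded values. We assume that common solutions exist and are endpoints, that the anchor weights tend to zero and are not summable, that the averaging weights stay away from 0 and 1, and that the adaptive step sizes do not increase. The method then converges strongly, for all problems and all selections, if and only if every sequence $\{v_n\}$ with Δ-limit $z$ satisfies $d(v_n,y)-d(v_n,z)\to d(z,y)$ for all $y$. Proper spaces and complete $\mathbb R$-trees have this property. In every Hadamard space without it, and for any such weights, the worst limiting error equals the whole distance from the anchor to the solution set, even with almost nearest selections. The same property characterizes demiclosedness for nonexpansive mappings that have closed bounded values and an endpoint. In $\ell^2$ we give an explicit convex-valued mapping for which the method, with exact nearest points and a suitable starting point, fails to converge even weakly to the solution.

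**MSC:** 47H09; 47H04; 47J25; 53C23; 90C33

**Keywords:** Extragradient method; Halpern iteration; Multivalued nonexpansive mapping; Demiclosedness; Opial property; Hadamard spaces

## 1 Introduction

This article concerns the approximation of a point that solves both an equilibrium problem and a multivalued fixed-point problem. Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, and let $CB(X)$ be the family of nonempty closed bounded subsets of $X$. Given a bifunction $f$ and a mapping $T:C\to CB(X)$, one looks for $x^*\in C$ with

$$f(x^*,y)\ge 0\quad\text{for all }y\in C,\qquad\text{and}\qquad x^*\in Tx^*. \tag{1.1}$$

The two conditions define the sets $\mathrm{EP}(f,C)$ and $F(T)$, and we write $\Gamma=\mathrm{EP}(f,C)\cap F(T)$.

Tran et al. [15] studied the extragradient method for pseudomonotone bifunctions in Euclidean spaces. Khatibzadeh and Mohebbi [10] and Iusem and Mohebbi [8] carried it over to Hadamard spaces, and Fan et al. [6] used self-adaptive step sizes on Hadamard manifolds. Strong convergence in this setting is usually obtained from Halpern's iteration, which Saejung [14] analyzed in CAT(0) spaces. Aremu, Jolaoso and Oyewole [1] combined these ingredients into the following method for (1.1).

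**Algorithm 1.1** ([1, Algorithm 3.1])

*Initialization:* Choose an anchor $u\in C$, a point $x_1\in C$, $\lambda_1>0$, $\mu\in(0,1)$, and sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ such that

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\inf_n\beta_n\le\sup_n\beta_n<1$.

*Step 1:* Compute $y_n=\arg\min_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\}$.

*Step 2:* Compute $w_n=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\}$.

*Step 3:* Select $h_n\in Tw_n$ and put

$$s_n=\beta_nh_n\oplus(1-\beta_n)w_n,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)s_n .$$

*Step 4:* With $D_n=f(x_n,w_n)-f(x_n,y_n)-f(y_n,w_n)$ and $E_n=d^2(x_n,y_n)+d^2(y_n,w_n)$, put

$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu E_n/(2D_n)\}&\text{if }D_n>0,\\ \lambda_n&\text{otherwise.}\end{cases}$$

We depart from the printed algorithm in three places. We write $\lambda_n$ instead of the initial step size in the second case of Step 4, as [1, Lemma 3.2] requires. We include the condition $\sup_n\beta_n<1$, which is needed in [1, (3.20)–(3.22)]. We omit the stopping test $x_n=y_n$, since it ignores $T$. None of these changes causes the failures proved below. There $f=0$, so the step sizes play no role, and the test would only end the run at its starting point.

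Theorem 3.5 of [1] asserts strong convergence to a point of $\Gamma$ in every Hadamard space, for every nonexpansive $T$ with values in $CB(X)$ that satisfies the endpoint condition. Its proof uses the demiclosedness of $T$, but the lemma quoted for this purpose concerns single-valued mappings. For compact-valued nonexpansive mappings, demiclosedness is due to Lami Dozo [11] in Banach spaces with Opial's condition; see Dhompongsa et al. [5] for CAT(0) spaces. Isiogugu [7] proved it for certain other classes of multivalued mappings in Hilbert spaces. Bauschke et al. [3] designed a projection method in Hilbert spaces that does not need it. These results do not decide what Algorithm 1.1 does when the values are merely closed and bounded.

We show that the answer depends on one property of the space:

$$v_n\ \text{Δ-converges to}\ z\quad\Longrightarrow\quad \lim_{n\to\infty}\big[d(v_n,y)-d(v_n,z)\big]=d(z,y)\ \text{ for all }y\in X. \tag{AO}$$

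We call this the *additive Opial property*. In Banach spaces the corresponding identity is familiar: Lim [12] used it for weak\* convergence in $\ell^1$, and it is property $(m_1)$ of Kalton and Werner [9]. To our knowledge, it has not previously been used to characterize convergence of an iteration in Hadamard spaces. Under (C1), (C2) and the assumptions of Definition 2.6, our contributions are as follows.

(i) If $X$ satisfies (AO), then Algorithm 1.1 converges strongly for all selections $h_n$. No compactness is needed, and the Δ-upper semicontinuity of $f(\cdot,y)$ assumed in [1] is relaxed to ordinary upper semicontinuity (Theorem 3.3).

(ii) Suppose that $X$ fails (AO), and fix the weights and $\eta\in(0,1)$. Then there is a problem with $\Gamma=\{p\}$ and an anchor $u\ne p$ such that every run with almost nearest selections satisfies $\liminf_n d(x_n,u)\le\eta\,d(u,p)$ (Theorem 3.5). Hence the worst relative limiting error of the method is either 0 or 1 (Corollary 3.7).

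(iii) Property (AO) is also equivalent to the demiclosedness of all nonexpansive mappings that have closed bounded values and an endpoint (Theorem 3.6).

(iv) In $\ell^2$, a single convex-valued mapping defeats the method with exact nearest points, for all weights and a starting point depending on them (Theorem 4.3).

In particular, the convergence theorem of [1] does not hold in its stated generality. The two spaces in the example of [1], a tree and a line, both satisfy (AO). Infinite-dimensional Hilbert spaces do not, and neither do some two-dimensional square complexes.

## 2 Preliminaries

Throughout, $X$ is a Hadamard space. The geodesic segment from $x$ to $y$ is $[x,y]$, and $tx\oplus(1-t)y$ is its point at distance $t\,d(x,y)$ from $y$. The space is *proper* if its closed balls are compact. A bounded sequence $\{v_n\}$ *Δ-converges* to $z$, written $v_n\rightharpoonup z$, if $z$ is the unique minimizer of $\limsup_k d(v_{n_k},\cdot)$ for every subsequence $\{v_{n_k}\}$. In Hilbert spaces this is weak convergence. Strong convergence is written $v_n\to z$.

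**Lemma 2.1** ([2, 4]) *For $x,y,x',y',z\in X$ and $t\in[0,1]$,*

$$d\big(tx\oplus(1-t)y,\ tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)\,d(y,y'), \tag{2.1}$$

$$d^2\big(tx\oplus(1-t)y,\ z\big)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y). \tag{2.2}$$

*If $K\subset X$ is nonempty, closed and convex, then $\operatorname{dist}(\cdot,K)$ is convex, the metric projection $P_K$ is nonexpansive, and*

$$d^2(x,P_Kx)+d^2(P_Kx,y)\le d^2(x,y)\qquad(x\in X,\ y\in K). \tag{2.3}$$

**Lemma 2.2** ([2, 13]) *Each bounded sequence in $X$ has a Δ-convergent subsequence. A closed convex set contains the Δ-limits of its sequences.*

**Lemma 2.3** ([2, Section 2.2]) *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, $x\in X$ and $\lambda>0$. Then $g+\frac1{2\lambda}d^2(x,\cdot)$ has a unique minimizer $v$ on $C$, and*

$$2\lambda\,[g(v)-g(y)]\le d^2(x,y)-d^2(x,v)-d^2(v,y)\qquad(y\in C).$$

For $x,y\ne p$, let $\angle_p(x,y)$ be the Alexandrov angle between $[p,x]$ and $[p,y]$. It defines a metric on the set of directions of segments issuing from $p$. The completion of this set is denoted by $\Sigma_p$.

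**Lemma 2.4** ([4, Chapters II.1–II.3]) *In a Hadamard space the following hold.*

(i) *If $x_t\in[p,x]$ and $y_t\in[p,y]$ are at distance $t$ from $p$, then $d(x_t,y_t)/t\to2\sin(\angle_p(x,y)/2)$ as $t\to0^+$.*

(ii) *If $d(x,y)<d(x,p)+d(p,y)$, then $\angle_p(x,y)<\pi$.*

(iii) *If $K$ is closed and convex, $x\notin K$, $p=P_Kx$ and $y\in K\setminus\{p\}$, then $\angle_p(x,y)\ge\pi/2$.*

(iv) *(Nikolaev's theorem) $\Sigma_p$ is a CAT(1) space. In particular, two of its points at distance less than $\pi$ are joined by a geodesic.*

Let $\omega$ be a nonprincipal ultrafilter on $\mathbb N$. The *ultrapower* $X^\omega$ consists of the bounded sequences in $X$, with distance $\lim_\omega d(v_k,v_k')$, where sequences at distance zero are identified.

**Lemma 2.5** ([4, Chapters I.5 and II.3]) *$X^\omega$ is a Hadamard space whose convex combinations are formed termwise. The constant sequences identify $X$ with a closed convex subset of $X^\omega$.*

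Let $H$ be the Hausdorff metric on $CB(X)$. A mapping $T:C\to CB(X)$ is *nonexpansive* if $H(Tx,Ty)\le d(x,y)$ for all $x,y\in C$. A point $p$ is an *endpoint* of $T$ if $Tp=\{p\}$. For an endpoint $p$ of a nonexpansive mapping,

$$d(h,p)\le d(x,p)\qquad(x\in C,\ h\in Tx). \tag{2.4}$$

The mapping is *demiclosed* if $v_n\in C$, $v_n\rightharpoonup z$ and $\operatorname{dist}(v_n,Tv_n)\to0$ imply $z\in Tz$.

**Definition 2.6** A triple $(C,f,T)$ is an *admissible problem* if $C\subset X$ is nonempty, closed and convex, $f:X\times X\to\mathbb R$ vanishes on the diagonal, and:

- (A1) $f(x,\cdot)$ is convex and lower semicontinuous for each $x$;
- (A2) $f(\cdot,y)$ is upper semicontinuous in the metric topology for each $y$;
- (A3) there are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z)$ for all $x,y,z$;
- (A4) for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A5) $T:C\to CB(X)$ is nonexpansive, $\Gamma\neq\emptyset$, and every point of $\Gamma$ is an endpoint of $T$.

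**Definition 2.7** A *run* is a sequence $\{x_n\}$ generated by Algorithm 1.1. It has *almost nearest selections* if

$$d(w_n,h_n)\le\operatorname{dist}(w_n,Tw_n)+\delta_n$$

for some numbers $\delta_n\ge0$ with $\delta_n/\alpha_n\to0$.

Such runs always exist, although a closed bounded set need not contain an exact nearest point.

## 3 Main results

We first prove convergence under (AO), and then show that it fails in every other Hadamard space. Conditions (C1) and (C2) are in force throughout. The first lemma collects standard extragradient estimates (compare [1, 6, 10]). We prove it because (A2) is weaker than the usual assumption.

**Lemma 3.1** *Consider a run for an admissible problem, and put $\theta_n=E_n+d^2(w_n,h_n)$.*

(i) *$\Gamma$ is closed and convex.*

(ii) *There is $\kappa>0$ such that, for every $q\in\Gamma$ and all large $n$,*

$$d^2(s_n,q)\le d^2(x_n,q)-\kappa\theta_n. \tag{3.1}$$

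*Moreover, $\limsup_n d(x_n,q)\le d(u,q)$.*

(iii) *If $\theta_n\to0$ and $x_n\to z$ along a subsequence, then $z\in\Gamma$.*

*Proof* (i) By (A4), every $z\in\mathrm{EP}(f,C)$ satisfies $f(y,z)\le0$ for all $y\in C$. Conversely, let $z\in C$ have this property, take $y\in C$, and put $y_t=ty\oplus(1-t)z$ for $t\in(0,1)$. Then

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y),$$

and (A2) gives $f(z,y)\ge0$. Thus $\mathrm{EP}(f,C)=\bigcap_{y\in C}\{z\in C:f(y,z)\le0\}$, which is closed and convex. The set $F(T)$ is closed because $T$ is nonexpansive and has closed values. Finally, let $q_1,q_2\in\Gamma$, $q\in[q_1,q_2]$ and $h\in Tq$. By (2.4), $d(h,q_i)\le d(q,q_i)$ for $i=1,2$. Uniqueness of geodesics forces $h=q$, so $q\in\Gamma$.

(ii) By (A3), $D_n\le\max\{c_1,c_2\}E_n$. The nonincreasing sequence $\{\lambda_n\}$ is therefore bounded below by $\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$, and it has a positive limit. Step 4 also gives $2\lambda_{n+1}D_n\le\mu E_n$. For $y\in C$, Lemma 2.3 yields

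$$2\lambda_n[f(x_n,y_n)-f(x_n,w_n)]\le d^2(x_n,w_n)-E_n,$$

$$2\lambda_n[f(y_n,w_n)-f(y_n,y)]\le d^2(x_n,y)-d^2(x_n,w_n)-d^2(w_n,y).$$

Adding these inequalities, we obtain

$$d^2(w_n,y)\le d^2(x_n,y)-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)E_n+2\lambda_nf(y_n,y). \tag{3.2}$$

The factor in parentheses tends to $1-\mu>0$, and $f(y_n,q)\le0$ for $q\in\Gamma$. By (2.2) and (2.4),

$$d^2(s_n,q)\le d^2(w_n,q)-\beta_n(1-\beta_n)\,d^2(w_n,h_n). \tag{3.3}$$

This proves (3.1). For large $n$ it follows that

$$d(x_{n+1},q)\le\alpha_nd(u,q)+(1-\alpha_n)d(s_n,q)\le\alpha_nd(u,q)+(1-\alpha_n)d(x_n,q). \tag{3.4}$$

Since $\sum_n\alpha_n=\infty$, this gives $\limsup_nd(x_n,q)\le d(u,q)$.

(iii) Along the subsequence, $y_n$, $w_n$ and $h_n$ also tend to $z$, so $z\in C$. By (3.2), $\liminf f(y_n,y)\ge0$ along it for each $y\in C$, and (A2) gives $f(z,y)\ge0$. Also $\operatorname{dist}(z,Tz)\le d(z,h_n)+d(w_n,z)\to0$, so $z\in Tz$. □

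**Lemma 3.2** *Let $X$ satisfy* (AO). *Suppose that $v_n\rightharpoonup z$ and $d(v_n,z)\to R>0$. Let $y\in X$ and $t=R/(R+d(z,y))$.*

(i) *$ty\oplus(1-t)v_n\to z$.*

(ii) *If $\limsup_nd(z_n,v_n)\le R$ and $d(z_n,y)\le d(z,y)$ for all $n$, then $z_n\to z$.*

*Proof* Put $D=d(z,y)$. By (AO), $d(v_n,y)\to R+D$. For $\{z_n\}$ as in (ii), inequality (2.2) gives

$$\limsup_n d^2\big(ty\oplus(1-t)v_n,\ z_n\big)\le tD^2+(1-t)R^2-t(1-t)(R+D)^2=0 .$$

The constant sequence $z_n=z$ gives (i). Statement (ii) then follows from the triangle inequality. □

**Theorem 3.3** *Let $X$ satisfy* (AO), *and assume* (C1) *and* (C2). *Then, for every admissible problem, every run of Algorithm 1.1 converges strongly to $P_\Gamma u$.*

*Proof* Put $p=P_\Gamma u$ and $r_n=d(x_n,p)$. By Lemma 3.1, $\{r_n\}$ is bounded. Fix $\varepsilon>0$. We claim that there is $c>0$ such that, for all large $n$,

$$r_n\ge\varepsilon\quad\Longrightarrow\quad r_{n+1}\le r_n-c\,\alpha_n. \tag{3.5}$$

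Suppose not. Then there is a subsequence along which

$$r_n\ge\varepsilon\qquad\text{and}\qquad\liminf\frac{r_{n+1}-r_n}{\alpha_n}\ge0. \tag{3.6}$$

Until the claim is proved, all limits are taken along this subsequence. By (3.1) and (3.4),

$$0\le r_n-d(s_n,p)\le r_n-r_{n+1}+\alpha_nd(u,p)$$

for large $n$, so $r_n-d(s_n,p)\to0$. Now (3.1) gives $\theta_n\to0$, and hence $d(x_n,s_n)\to0$. After a further extraction, $s_n\rightharpoonup z$ and $d(s_n,z)\to R$ for some $z\in X$ and $R\ge0$.

*Case 1: $R=0$.* Then $x_n\to z$, and $z\in\Gamma$ by Lemma 3.1(iii). Thus $d(u,s_n)\to d(u,z)\ge d(u,p)$. By (2.2) and (3.1),

$$\frac{r_{n+1}^2-r_n^2}{\alpha_n}\le-r_n^2+d^2(u,p)-(1-\alpha_n)\,d^2(u,s_n).$$

The upper limit of the right side is at most $-\varepsilon^2$. Since $\{r_n\}$ is bounded, this contradicts (3.6).

*Case 2: $R>0$.* Put $t=R/(R+d(z,u))$ and $\varphi_n(\tau)=d(\tau u\oplus(1-\tau)s_n,\,p)$. Each $\varphi_n$ is convex on $[0,1]$. By (AO), $\varphi_n(0)\to R+d(z,p)$. By Lemma 3.2(i), $\varphi_n(t)\to d(z,p)$. For large $n$ we have $\alpha_n\le t$ and $\varphi_n(0)\le r_n$, so

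$$\frac{r_{n+1}-r_n}{\alpha_n}\le\frac{\varphi_n(\alpha_n)-\varphi_n(0)}{\alpha_n}\le\frac{\varphi_n(t)-\varphi_n(0)}{t}\longrightarrow-\frac Rt<0 .$$

This again contradicts (3.6), and the claim is proved.

By (3.5) and $\sum_n\alpha_n=\infty$, we have $r_n<\varepsilon$ for infinitely many $n$. For large $n$, (3.4) gives $r_{n+1}\le r_n+\varepsilon$. Together with (3.5), this shows that $r_n\le2\varepsilon$ implies $r_{n+1}\le2\varepsilon$ for large $n$. Hence $\limsup_nr_n\le2\varepsilon$, and $\varepsilon$ was arbitrary. □

For the converse, we turn any failure of (AO) into a sequence of segments with a common origin. Their other ends all lie near one point, yet the segments accumulate only at the origin.

**Lemma 3.4** *Suppose that $X$ fails* (AO), *and let $\eta\in(0,1)$. Then there are distinct points $p,u\in X$ and segments $L_k=[p,a_k]$ in $X$ such that*

$$d(a_k,u)\le\eta\,d(p,u)\quad\text{for all }k, \tag{3.7}$$

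$$\liminf_{k\to\infty}\operatorname{dist}(x,L_k)>0\quad\text{for all }x\in X\setminus\{p\}. \tag{3.8}$$

*Proof* After passing to a subsequence, there are $v_k\rightharpoonup p$ and $y\in X$ such that $d(v_k,p)\to R$ and $\lim_kd(v_k,y)<R+d(p,y)$. Let $\xi\in X^\omega$ be represented by $\{v_k\}$. Then

$$d(\xi,y)<d(\xi,p)+d(p,y). \tag{3.9}$$

In particular, $\xi\ne p$ and $y\neq p$. For $x\in X$, the number $d(\xi,x)$ is the limit of a subsequence of $\{d(v_k,x)\}$, so it is at least $R$ by the definition of Δ-convergence. Thus $p$ is the projection of $\xi$ onto $X$, and $\xi\notin X$.

Working in $X^\omega$, put

$$\phi=\inf\{\angle_p(\xi,x):x\in X\setminus\{p\}\}.$$

By (3.9) and Lemma 2.4(ii),(iii), $\pi/2\le\phi<\pi$. Choose $0<\varepsilon<\min\{\eta/3,\pi-\phi\}$ and $\bar x\in X\setminus\{p\}$ with $\angle_p(\xi,\bar x)<\phi+\varepsilon$. By Lemma 2.4(iv), a geodesic in $\Sigma_p$ joins the directions of $\xi$ and $\bar x$. Take its point at distance $\phi-\varepsilon$ from the direction of $\xi$, and approximate this point, to within less than $\varepsilon$, by the direction of a segment $[p,\zeta]\subset X^\omega$. Then

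$$\angle_p(\xi,\zeta)<\phi\qquad\text{and}\qquad\angle_p(\zeta,\bar x)<3\varepsilon<\eta .$$

The first inequality and the definition of $\phi$ show that $[p,\zeta]\cap X=\{p\}$. By the second inequality and Lemma 2.4(i), there are $a\in[p,\zeta]$ and $u\in[p,\bar x]\subset X$, at the same positive distance from $p$, such that $d(a,u)<\eta\,d(p,u)$.

Represent $a$ by a bounded sequence $\{a_k\}$ in $X$. For $j\ge1$ put $a_k^j=\frac1ja_k\oplus(1-\frac1j)p$. The sequence $\{a_k^j\}_k$ represents a point of $[p,a]\setminus\{p\}$, whose distance $\sigma_j$ from $X$ is positive. Hence $\lim_\omega d(a_k^j,a_i^j)\ge\sigma_j$ for all fixed $i$ and $j$. We can therefore choose $k_1<k_2<\cdots$ so that

$$d(a_{k_m},u)<\eta\,d(p,u)\qquad\text{and}\qquad d(a^j_{k_m},a^j_{k_i})>\sigma_j/2\quad(i<m,\ j\le m).$$

Indeed, each stage imposes finitely many conditions, each valid on a set belonging to $\omega$. Rename this subsequence $\{a_k\}$. Then (3.7) holds, and for each $j$ the sequence $\{a_k^j\}_k$ has no convergent subsequence.

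If (3.8) failed at some $x\ne p$, then $ta_k\oplus(1-t)p\to x$ along a subsequence, for some $t\in(0,1]$. By (2.1), $\{a_k^j\}_k$ would converge along that subsequence whenever $1/j\le t$. This contradiction proves (3.8). □

**Theorem 3.5** *Suppose that $X$ fails* (AO). *Let $\eta\in(0,1)$, and let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy* (C1) *and* (C2). *Then there are distinct points $p,u\in X$ and a nonexpansive mapping $T:X\to CB(X)$, with $F(T)=\{p\}$ and $Tp=\{p\}$, having the following properties.*

(i) *For $C=X$, $f=0$ and anchor $u$, every run with almost nearest selections, from any starting point, satisfies*

$$\liminf_{n\to\infty}d(x_n,u)\le\eta\,d(u,p).$$

*In particular, it does not Δ-converge to $p$.*

(ii) *$T$ is not demiclosed.*

(iii) *There is a nonexpansive mapping $\widehat T:X\to CB(X)$, whose values are closed balls, such that $Tx\subset\widehat Tx$ for all $x$, $F(\widehat T)=\{p\}$ and $\widehat Tp=\{p\}$.*

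*Proof* Take $p$, $u$ and $L_k$ from Lemma 3.4, and rescale the metric so that $d(u,p)=1$.

*Step 1: The mapping.* Put $b=\inf_n\beta_n(1-\beta_n)>0$ and $\varepsilon_1=1$. Given $\varepsilon_k$, use (C1) to choose integers $m_k$, $N_k$ and $M_k$, in this order, with

$$m_k>\frac{20}{b\varepsilon_k^2},\qquad N_k\ge k+m_k,\qquad \sup_{i\ge N_k-m_k}\alpha_i\le\frac{\varepsilon_k}{14m_k},\qquad\sum_{n=N_k}^{M_k-1}\alpha_n\ge k. \tag{3.10}$$

Then put $\varepsilon_{k+1}=\min\{\varepsilon_k/2,\ 1/(kM_k)\}$.

Let $S_kx$ be the point of $L_k$ at distance $\max\{d(P_{L_k}x,p)-\varepsilon_k,\,0\}$ from $p$, and define

$$Tx=\{p\}\cup\{S_kx:k\ge1\}.$$

Each $S_k$ is nonexpansive and has $p$ as its only fixed point. The set $Tx$ is bounded. It is closed because, by (3.8), it has no accumulation point other than $p$. Hence $T:X\to CB(X)$ is nonexpansive, $F(T)=\{p\}$ and $Tp=\{p\}$. We record two facts:

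$$\operatorname{dist}(x,Tx)\le\operatorname{dist}(x,L_j)+\varepsilon_j\quad\text{for all }j, \tag{3.11}$$

$$S_jx\ne p\quad\Longrightarrow\quad d(x,S_jx)\ge d(P_{L_j}x,S_jx)=\varepsilon_j. \tag{3.12}$$

The inequality in (3.12) comes from (2.3).

*Step 2: A bound for the residuals.* Consider a run as in (i). Here $w_n=y_n=x_n$. Write

$$r_n=d(x_n,p),\qquad\rho_n=\operatorname{dist}(x_n,Tx_n),\qquad g_n=d(x_n,h_n)\le\rho_n+\delta_n .$$

By Lemma 3.1(ii), there is $n_1$ such that $r_n\le2$ and $\delta_n\le\alpha_n$ for $n\ge n_1$. For such $n$, (2.2) and (3.3) give $d(u,s_n)\le3$ and

$$r_{n+1}^2\le r_n^2+\alpha_n-b\,g_n^2. \tag{3.13}$$

Since $h_n\in Tx_n$ and $s_n\in[x_n,h_n]$,

$$\rho_{n+1}\le d(x_{n+1},h_n)+d(x_{n+1},x_n)\le g_n+2d(x_{n+1},s_n)\le g_n+6\alpha_n .$$

Therefore

$$g_{n+1}\le g_n+6\alpha_n+\alpha_{n+1}\qquad(n\ge n_1). \tag{3.14}$$

We claim that

$$g_n<\varepsilon_k\qquad\text{whenever }k\ge n_1\text{ and }n\ge N_k. \tag{3.15}$$

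For such $k$ and $n$ we have $n-m_k\ge n_1$. If $g_n\ge\varepsilon_k$, then (3.10) and (3.14) give $g_i\ge\varepsilon_k/2$ for $n-m_k\le i<n$. Summing (3.13) over these indices yields

$$5<\frac{b\,m_k\varepsilon_k^2}{4}\le r_{n-m_k}^2+\sum_{i=n-m_k}^{n-1}\alpha_i\le4+\frac1{14},$$

which is impossible. This proves (3.15).

*Step 3: Return to the anchor.* Fix $k\ge n_1$ and let $n\ge N_k$. Then $h_n\in L_j$ for some $j>k$. This is clear if $h_n=p$, and otherwise it follows from (3.12) and (3.15). Using (3.11), the convexity of $\operatorname{dist}(\cdot,L_j)$, and (3.7), we get

$$\rho_{n+1}\le\alpha_n\eta+(1-\alpha_n)(1-\beta_n)g_n+\varepsilon_{k+1}.$$

On the other hand,

$$d(x_{n+1},u)=(1-\alpha_n)d(s_n,u)\le(1-\alpha_n)\big[d(x_n,u)+\beta_ng_n\big].$$

Put $V_n=d(x_n,u)+\rho_n$ and $\gamma_k=\sup_{n\ge N_k}\delta_n/\alpha_n$, so that $\gamma_k\to0$. Adding the last two inequalities gives

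$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n(\eta+\gamma_k)+\varepsilon_{k+1}\qquad(n\ge N_k).$$

Since $p\in Tx_n$, we have $\rho_n\le r_n$, and hence $V_{N_k}\le5$. Iterating up to $M_k$ and using (3.10), we conclude that

$$d(x_{M_k},u)\le V_{M_k}\le5e^{-k}+\eta+\gamma_k+\frac1k .$$

As $M_k\to\infty$, this proves the estimate in (i). Infinitely many iterates lie in the closed ball with center $u$ and radius $(1+\eta)/2$. This ball does not contain $p$, so Lemma 2.2 excludes $x_n\rightharpoonup p$.

*Step 4: Proof of* (ii) *and* (iii). By (3.11), $\operatorname{dist}(a_k,Ta_k)\le\varepsilon_k\to0$. By (3.7) and Lemma 2.2, a subsequence of $\{a_k\}$ has a Δ-limit within distance $\eta$ of $u$. This limit is not $p$, which proves (ii).

Let $\widehat Tx$ be the closed ball with center $p$ and radius $\psi(x)=\sup_kd(S_kx,p)$. The function $\psi$ is 1-Lipschitz and $\psi(p)=0$. In a geodesic space, the Hausdorff distance between concentric balls is at most the difference of their radii. Thus $\widehat T$ is nonexpansive, $\widehat Tp=\{p\}$ and $Tx\subset\widehat Tx$. If $x\ne p$, then $d(S_kx,p)<d(x,p)$ for each $k$, while (2.3) and (3.8) give

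$$\limsup_kd^2(S_kx,p)\le d^2(x,p)-\liminf_k\operatorname{dist}^2(x,L_k)<d^2(x,p).$$

Hence $\psi(x)<d(x,p)$, so $x\notin\widehat Tx$. □

The restriction on the selections in (i) cannot simply be dropped, since the run with $h_n=p$ for all $n$ converges to $p$. We can now state the characterization.

**Theorem 3.6** *Let $X$ be a Hadamard space, and fix weights satisfying* (C1) *and* (C2). *The following are equivalent.*

(a) *$X$ satisfies* (AO).

(b) *For every nonempty closed convex $C\subset X$, every nonexpansive $T:C\to CB(X)$ that has an endpoint is demiclosed.*

(c) *For every admissible problem, every run converges strongly to $P_\Gamma u$.*

(d) *For every admissible problem $(X,0,T)$ and every anchor, at least one run with almost nearest selections Δ-converges to a point of $\Gamma$.*

(e) *For every admissible problem $(X,0,T)$ in which the values of $T$ are closed balls, every run Δ-converges to a point of $\Gamma$.*

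*Proof* Theorem 3.3 shows that (a) implies (c), and (c) clearly implies (d) and (e). If (a) fails, then Theorem 3.5 shows that (b), (d) and (e) fail. For (e), note that every run for $T$ is also a run for $\widehat T$.

It remains to prove that (a) implies (b). Let $p$ be an endpoint of $T$, and suppose that $v_n\in C$, $v_n\rightharpoonup z$ and $\operatorname{dist}(v_n,Tv_n)\to0$. Then $z\in C$, and we may assume that $d(v_n,z)\to R$. Since

$$\operatorname{dist}(v_n,Tz)\le\operatorname{dist}(v_n,Tv_n)+d(v_n,z),$$

there are $z_n\in Tz$ with $\limsup_nd(z_n,v_n)\le R$. By (2.4), $d(z_n,p)\le d(z,p)$. It follows that $z_n\to z$, directly if $R=0$ and by Lemma 3.2(ii) if $R>0$. As $Tz$ is closed, $z\in Tz$. □

**Corollary 3.7** *Let $X$ be a Hadamard space with more than one point, and fix weights satisfying* (C1) *and* (C2). *Then*

$$\sup\ \frac{\limsup_nd(x_n,P_\Gamma u)}{d(u,P_\Gamma u)}=\begin{cases}0&\text{if }X\text{ satisfies (AO)},\\1&\text{otherwise,}\end{cases}$$

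*where the supremum is over all admissible problems, all anchors $u\in C\setminus\Gamma$ and all runs. Its value is unchanged if only runs with almost nearest selections are allowed.*

*Proof* The first case is Theorem 3.3. In the second case, Lemma 3.1(ii) bounds the ratio by 1, and Theorem 3.5(i) gives a ratio of at least $1-\eta$ for each $\eta\in(0,1)$. □

## 4 Examples

We first decide (AO) for several classes of spaces, and then give an explicit example in Hilbert space. To verify (AO) for a sequence, it suffices to verify it along some subsequence of each subsequence.

**Example 4.1** The following spaces satisfy (AO).

(i) *Proper Hadamard spaces.* Here Δ-convergence implies strong convergence.

(ii) *Complete $\mathbb R$-trees, locally compact or not.* Let $v_n\rightharpoonup z$, and let $q_n$ be the projection of $v_n$ onto $[z,y]$. Then $d(v_n,x)=d(v_n,q_n)+d(q_n,x)$ for all $x\in[z,y]$. If $q_n\to q$ along a subsequence, then along it $\limsup d(v_n,q)=\limsup d(v_n,z)-d(q,z)$, which forces $q=z$. Hence $d(v_n,y)-d(v_n,z)=d(q_n,y)-d(q_n,z)\to d(z,y)$.

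(iii) *The Euclidean cone over $\mathbb R$.* This is the Hadamard space of pairs $(r,\vartheta)\in[0,\infty)\times\mathbb R$, with the pairs $(0,\vartheta)$ identified to an apex $o$, and with

$$d^2\big((r,\vartheta),(r',\vartheta')\big)=r^2+r'^2-2rr'\cos\min\{\pi,|\vartheta-\vartheta'|\}.$$

It is neither proper nor a tree. A bounded sequence $v_n=(r_n,\vartheta_n)$ with no convergent subsequence has $|\vartheta_n|\to\infty$. For each $y$ we then have $d(v_n,y)=d(v_n,o)+d(o,y)$ for all large $n$. Thus the Δ-limit is $o$, and the identity in (AO) holds.

**Example 4.2** By Lemma 2.2, a Hadamard space that is not proper contains a sequence with $v_n\rightharpoonup z$ and $d(v_n,z)\to R>0$. We use such a sequence to show that the following spaces fail (AO).

(i) *Products $X_1\times X_2$, where $X_1$ is not proper and $X_2$ has more than one point.* Take $\{v_n\}$ in $X_1$, and $q,q'\in X_2$ at distance $D>0$. Then $(v_n,q)\rightharpoonup(z,q)$, but the distance from $(v_n,q)$ to $(z,q')$ tends to $\sqrt{R^2+D^2}<R+D$. This covers all infinite-dimensional Hilbert spaces. It also covers countably many unit squares glued along one edge. That space is the product of a tree and an interval, so the method always converges on each factor but can fail on the product.

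(ii) *Riemannian Hadamard manifolds modeled on an infinite-dimensional Hilbert space, such as the Hilbert ball.* Suppose that (AO) holds. For $0<t<R$ and large $n$, let $v_n^t\in[z,v_n]$ be at distance $t$ from $z$. The triangle inequality and (AO) give $d(v_n^t,y)\to t+d(z,y)$ for every $y$. Taking earlier points $v_j^t$ for $y$, we find three points at distance $t$ from $z$ with mutual distances above $1.9t$. However, among three points of a Hilbert space ball of radius $t$, two are within $\sqrt3\,t$ of each other. Since small balls about $z$ embed in Hilbert space with distortion tending to 1, this is a contradiction for small $t$.

The mapping in Theorem 3.5 depends on the weights, and its values need not contain nearest points. In Hilbert space both drawbacks can be removed, at the cost of choosing the starting point.

Let $X=\mathbb R\oplus\ell^2$. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $U$ be the shift $Ue_i=e_{i+1}$. Define the linear isometry $G(a,v)=(a,-Uv)$, and put

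$$C=\{(a,v):a\ge\|v\|\},\qquad Tw=\{h\in X:\ \langle h,Gw\rangle=0,\ \|h\|\le\|w\|\}\quad(w\in C). \tag{4.1}$$

**Theorem 4.3** *The mapping $T$ in* (4.1) *is nonexpansive and has closed bounded convex values, $F(T)=\{0\}$, and $T0=\{0\}$. Let $f=0$ and $u=(1,0)$. For all weights satisfying* (C1) *and* (C2), *there is $x_1\in C$ such that the run with $h_n=P_{Tw_n}w_n$ does not converge weakly to $0$. If $\inf_nn\alpha_n>0$, one can take $x_1=(1,e_1)$.*

*Proof* The values are clearly closed, bounded and convex, and $T0=\{0\}$, so $H(Tw,T0)\le\|w\|$. Let $w,w'\in C$ be nonzero, put $g=Gw$ and $g'=Gw'$, and let $\phi$ be the angle between $g$ and $g'$. Let $Q$ rotate a plane containing $g$ and $g'$ through $\phi$, taking $g/\|g\|$ to $g'/\|g'\|$, and fix the orthogonal complement of this plane. Then $\langle k,Qk\rangle\ge\|k\|^2\cos\phi$ for all $k$. If $h=\|g\|k\in Tw$, then $\|k\|\le1$, the point $h'=\|g'\|Qk$ belongs to $Tw'$, and

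$$\|h-h'\|^2\le\|k\|^2\big(\|g\|^2+\|g'\|^2-2\|g\|\|g'\|\cos\phi\big)\le\|g-g'\|^2=\|w-w'\|^2 .$$

By symmetry, $T$ is nonexpansive. A point $(a,v)\in C$ is fixed exactly when $a^2=\langle v,Uv\rangle$. Since $\langle v,Uv\rangle<\|v\|^2\le a^2$ for $v\ne0$, the only fixed point is $0$.

Start from $x_1=(\|v_1\|,v_1)$ with $v_1\ne0$. As $f=0$, we have $w_n=P_Cx_n$. For $0\le a<\|v\|$, the projection is

$$P_C(a,v)=\frac{a+\|v\|}2\Big(1,\frac v{\|v\|}\Big).$$

Write $w_n=(a_n,v_n)$ and $b_n=\|v_n\|$, and suppose inductively that $b_n>0$. The nearest point of $Tw_n$ to $w_n$ is $w_n-t_nGw_n$, where $t_n=\langle w_n,Gw_n\rangle/\|w_n\|^2\in[0,1]$. Put

$$\bar\beta=\sup_n\beta_n,\qquad\tau_n=\beta_nt_n\in[0,\bar\beta],\qquad A_n=\frac{I+\tau_nU}{1+\tau_n},\qquad\chi_n=\frac{\|A_nv_n\|}{\|v_n\|}\in(0,1].$$

The first component of $x_{n+1}$ and the norm of its second component are

$$a_n'=\alpha_n+(1-\alpha_n)(1-\tau_n)a_n,\qquad b_n'=(1-\alpha_n)(1+\tau_n)\chi_nb_n. \tag{4.2}$$

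Moreover, $v_{n+1}$ is a positive multiple of $A_nv_n$. Hence $b_{n+1}>0$ and

$$\chi_1\cdots\chi_n=\|A_n\cdots A_1v_1\|/\|v_1\|. \tag{4.3}$$

Let $\nu=(1-\bar\beta)/2\in(0,\frac12)$ and $\Psi_n=a_n^\nu b_n^{1-\nu}$, so that $0<\Psi_n\le a_n$. We claim that

$$\Psi_{n+1}\ge(1-\alpha_n)\Big(1+\frac{\alpha_n}{a_n}\Big)^{\nu}\chi_n\Psi_n. \tag{4.4}$$

*Case 1: $a_n'\ge b_n'$.* Then $\Psi_{n+1}=(a_n')^\nu(b_n')^{1-\nu}$, and (4.2) gives

$$a_n'\ge(1-\alpha_n)(1-\tau_n)\,a_n\Big(1+\frac{\alpha_n}{a_n}\Big).$$

The logarithmic derivative of $(1-\tau)^\nu(1+\tau)^{1-\nu}$ is $(\bar\beta-\tau)/(1-\tau^2)$, so this function is at least 1 on $[0,\bar\beta]$. Since $\chi_n^{1-\nu}\ge\chi_n$, inequality (4.4) follows.

*Case 2: $a_n'<b_n'$.* Then $\Psi_{n+1}=(a_n'+b_n')/2$. Since $a_n\ge b_n$ and $(1-\tau_n)/2\ge\nu$,

$$\frac{1-\tau_n}2a_n+\frac{1+\tau_n}2b_n\ge\nu a_n+(1-\nu)b_n\ge\Psi_n .$$

Therefore

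$$\Psi_{n+1}\ge\frac{\alpha_n}2+(1-\alpha_n)\chi_n\Psi_n\ge(1-\alpha_n)\Big(1+\frac{\alpha_n}{2a_n}\Big)\chi_n\Psi_n .$$

This gives (4.4), because $(1+s)^\nu\le1+s/2$ for $s\ge0$.

Suppose that $x_n$ converges weakly to $0$. Then $a_n'\to0$, and $a_n\to0$ by (4.2). Fix $K>0$. Since $\alpha_n\to0$ and $1/a_n\to\infty$,

$$(1-\alpha_n)(1+\alpha_n/a_n)^\nu\ge e^{K\alpha_n}$$

for all large $n$. Put $\Lambda_n=\alpha_1+\dots+\alpha_n$. From (4.3), (4.4) and $\Psi_n\to0$ we obtain

$$e^{K\Lambda_n}\,\|A_n\cdots A_1v_1\|\to0\qquad\text{for every }K>0. \tag{4.5}$$

Whatever the numbers $\tau_j$ are, $A_n\cdots A_1$ is a convex combination of $I,U,\dots,U^n$. In particular, $\|A_n\cdots A_1e_1\|\ge(n+1)^{-1/2}$. If $\alpha_n\ge c/n$ with $c>0$, then $\Lambda_n\ge c\ln(n+1)$, so (4.5) fails for $v_1=e_1$ and $K=1/(2c)$.

For general weights, choose $n_1<n_2<\cdots$ with $\Lambda_{n_i}\ge i$, and put

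$$v_1=\sum_{i=1}^\infty2^{-i}n_i^{-1/2}(e_1+\dots+e_{2n_i})\in\ell^2 .$$

The coordinates $n_i+1,\dots,2n_i$ of $A_{n_i}\cdots A_1v_1$ are all at least $2^{-i}n_i^{-1/2}$. Its norm is therefore at least $2^{-i}$, and (4.5) fails for $K=1$. □

**Remark 4.4** The weights $\alpha_n=1/(n+1)$ and $\beta_n=2n/(5n+3)$, $n\ge1$, from the experiment in [1] are covered by the starting point $(1,e_1)$. If $T$ is required to be defined on all of $X$, replace it by $T\circ P_C$. This leaves the run unchanged and adds no fixed points, because $\|P_Cx\|<\|x\|$ for $x\notin C$.

## 5 Conclusion

For admissible problems and weights satisfying (C1) and (C2), Algorithm 1.1 always converges exactly when the Hadamard space has the additive Opial property. In such spaces it needs neither compact values nor Δ-upper semicontinuity of the bifunction. In every other Hadamard space, no choice of these weights guarantees a limiting error smaller than that of the anchor by a fixed factor, even with almost nearest selections. In $\ell^2$ the method can also fail with convex values and exact nearest points. We have not determined whether this last, more restrictive form of failure occurs in every space without (AO).

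## References

1. Aremu, K.O., Jolaoso, L.O., Oyewole, O.K.: A self-adaptive extragradient method for fixed-point and pseudomonotone equilibrium problems in Hadamard spaces. Fixed Point Theory Algorithms Sci. Eng. (2023)
2. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
3. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition (2012). arXiv:1211.1639
4. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
5. Dhompongsa, S., Kaewkhao, A., Panyanak, B.: On Kirk's strong convergence theorem for multivalued nonexpansive mappings on CAT(0) spaces. Nonlinear Anal. **75**, 459–468 (2012)
6. Fan, J., Tan, B., Li, S.: An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds (2020). arXiv:2005.10444
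7. Isiogugu, F.O.: Demiclosedness principle and approximation theorems for certain classes of multivalued mappings in Hilbert spaces. Fixed Point Theory Appl. **2013**, 61 (2013)
8. Iusem, A.N., Mohebbi, V.: Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces. Comput. Appl. Math. **39**(2) (2020)
9. Kalton, N.J., Werner, D.: Property (M), M-ideals, and almost isometric structure of Banach spaces. J. Reine Angew. Math. **461**, 137–178 (1995)
10. Khatibzadeh, H., Mohebbi, V.: Approximating solutions of equilibrium problems in Hadamard spaces. Miskolc Math. Notes **20**, 281–297 (2019)
11. Lami Dozo, E.: Multivalued nonexpansive mappings and Opial's condition. Proc. Am. Math. Soc. **38**, 286–292 (1973)
12. Lim, T.C.: Asymptotic centers and nonexpansive mappings in conjugate Banach spaces. Pac. J. Math. **90**, 135–143 (1980)
13. Lytchak, A., Petrunin, A.: Weak topology on CAT(0) spaces (2021). arXiv:2107.09295
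14. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, 471781 (2010)
15. Tran, D.Q., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
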